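# Polynomial interpolation of noisy data: benign overfitting in expectation

Claude

*Autonomous unpublished manuscript*

**Reading guide.** A univariate polynomial of prescribed degree that passes through noisy observations has infinite expected risk, however it is selected. Szepesvári [2026] traces this to pairs of nearby inputs and repairs it by clipping. We ask what else can make the expected risk infinite. For polynomials in $d$ variables, with $p$ coefficients and $n$ observations, we first show that finite expected risk is possible exactly when $d\ge3$ and $p\ge n+2$. We then show that for $d\ge 3$ the Legendre–Chebyshev minimum-norm interpolator needs no clipping. Its expected cost of fitting noise has the optimal order $\sigma^2n/p$ once $p$ exceeds a constant multiple of $n$. Appendices A and B prove the probabilistic estimates behind this second result. Section 2 uses resolution of singularities and the Smith normal form. The other proofs use matrix algebra and elementary probability.

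## 1 The question raised by close pairs

A smooth function that fits two unrelated responses at distance $t$ has slope of order $1/t$. In a fixed finite-dimensional space, its squared norm is then at least of order $t^{-2}$. Hence the expected risk is infinite whenever $\mathbb E\|X_1-X_2\|^{-2}=\infty$ [Szepesvári, 2026, Appendix 9.C].

For uniform inputs, this argument applies in dimensions one and two. In dimension three it gives nothing, but there are many other ways for interpolation to be unstable. Polynomials of degree $L$ cannot fit arbitrary responses at $L+2$ collinear points, and the same happens when too many inputs lie on any algebraic curve or surface. A guarantee in probability can discard samples near these configurations. An expectation must integrate over all of them. This leads to our question:

> When close pairs are harmless, can any other configuration of inputs prevent a polynomial interpolator from having finite, or vanishing, expected risk?

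Let $\mu$ be uniform on $Q=[-1,1]^d$, and write $\|\cdot\|_2$ for the $L^2(\mu)$ norm. The observations are i.i.d., with $X_i\sim\mu$, $f^\star\in L^2(\mu)$, and

$$Y_i=f^\star(X_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid X_i]=0,\qquad 0<\sigma_0^2\le\mathbb E[\varepsilon_i^2\mid X_i]\le\sigma^2. \tag{1}$$

For an interpolating procedure $B$, let $\mathcal A_{\mathrm E}(B)$ be the set of laws on which its expected excess risk $\mathbb E\|\widehat f_n-f^\star\|_2^2$ tends to zero.

Let $\mathcal F_L$ be the space of polynomials of total degree at most $L$, and put $p=\binom{L+d}{d}$. Given a basis $\varphi$ of $\mathcal F_L$, let $M$ be the $n\times p$ matrix with rows $\varphi(X_i)^\top$. For $n\le p$ it has rank $n$ almost surely.[1] Define

$$\Theta=\operatorname{tr}\big((MM^\top)^{-1}\big).$$

A change of basis changes $\Theta$ by a bounded factor. The following known argument shows that every interpolant pays for $\Theta$.

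**Proposition 1.1** (The cost of any interpolant). *Let $\varphi$ be orthonormal in $L^2(\mu)$ and let $n\le p$. Every estimator $\widehat f\in\mathcal F_L$ that interpolates almost surely satisfies*

$$\mathbb E\|\widehat f-f^\star\|_2^2\ge\sigma_0^2\,\mathbb E\Theta\ge\sigma_0^2\,n/p.$$

*Proof.* Let $g$ be the projection of $f^\star$ onto $\mathcal F_L$, and put $z_i=Y_i-g(X_i)$. Since $\widehat f-g$ interpolates $z$,

$$\|\widehat f-f^\star\|_2^2\ge\|\widehat f-g\|_2^2\ge z^\top(MM^\top)^{-1}z.$$

Also $\mathbb E[zz^\top\mid X_{1:n}]\succeq\sigma_0^2I_n$, which gives the first inequality. For the second, use $\Theta\ge n^2/\operatorname{tr}(MM^\top)$, the identity $\mathbb E\operatorname{tr}(MM^\top)=np$, and Jensen's inequality. □

## 2 When is the expected risk finite?

Which moments of $\Theta$ exist? Close pairs make $\mathbb E\Theta^{q/2}$ infinite for $q\ge d$. Even a matrix with independent Gaussian entries has $\mathbb E\Theta^{q/2}=\infty$ for $q\ge p-n+1$. Our first result says that polynomial features have no further obstruction, at any degree or sample size.

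**Theorem 2.1** (The exact moment threshold). *Let $L\ge1$, $2\le n\le p$, and $q>0$. Then*

$$\mathbb E\,\Theta^{q/2}<\infty\quad\Longleftrightarrow\quad q<\tau:=\min\{d,\ p-n+1\}.$$

*For $q<\tau$, also $\sup_{x\in Q}\mathbb E[\Theta^{q/2}\mid X_1=x]<\infty$.*

**Corollary 2.2** (Three variables and two spare coefficients). *Assume Eq. (1) and $2\le n\le p$. If $d\ge3$ and $p\ge n+2$, then for every basis of $\mathcal F_L$ the interpolant with the smallest Euclidean coefficient norm has finite expected risk. Otherwise, every interpolating estimator with values in $\mathcal F_L$ has infinite expected risk.*

*Proof.* The first case is exactly $\tau>2$. The minimum-norm interpolant satisfies $\|\widehat f\|_2^2\le C\Theta\sum_iY_i^2$, and the conditional bound gives $\mathbb E[\Theta Y_i^2]\le C\,\mathbb EY_i^2$. In the other case, apply Proposition 1.1. □

When $L\ge n-1$, finiteness follows by multiplying affine factors. The theorem reaches down to $L\asymp n^{1/d}$, where that construction is unavailable. Its proof avoids listing the singular configurations. We differentiate an approximate linear relation among the rows of $M$ and count the constraints this places on the inputs. The count uses the following lemma.

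**Lemma 2.3** (Differentiation loses $d$ dimensions). *Let $\mathbb K$ be a field of characteristic zero. Let $I,I'\subset I^+$ be finite-dimensional subspaces of $\mathbb K[z_1,\dots,z_d]$, where $I^+$ contains no nonzero constant. Suppose $z_kI\subset I^+$ and $\partial_kI'\subset I$ for every $k$. Then*

$$\dim I^+-\dim I'\ge\min\{d,\dim I^+\}.$$

*Proof.* If $I=0$, the elements of $I'$ are constant, so $I'=0$ and the claim holds.

Suppose $I\ne0$. Fix a monomial order, and let $\mathcal M,\mathcal M',\mathcal M^+$ be the sets of leading exponents of nonzero elements of $I,I',I^+$. Their cardinalities are the dimensions of these spaces. Write $e_k$ for the coordinate vectors. If $\gamma\in\mathcal M'$ and $\gamma_k>0$, differentiation shows that $\gamma-e_k\in\mathcal M$.

Choose $\alpha\in\mathcal M$ of least total degree. It is nonzero, so assume $\alpha_1>0$. Then $\beta=\alpha-e_1\notin\mathcal M$. For $k=1,\dots,d$, define

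$$\gamma^{(k)}=\begin{cases}\beta+e_k,&\beta+e_k\in\mathcal M,\\ \alpha+e_k,&\beta+e_k\notin\mathcal M.\end{cases}$$

These are $d$ distinct elements of $\mathcal M^+$. In the first case $\gamma^{(k)}-e_k\notin\mathcal M$, and in the second $\gamma^{(k)}-e_1\notin\mathcal M$. Thus none belongs to $\mathcal M'$. □

*Proof of Theorem 2.1.* Use the monomial basis, and regard $\Theta$ as a function of $(x_1,\dots,x_n)\in\mathbb R^N$, where $N=nd$.

*Divergence at $q=\tau$.* Fix an interior point $x_2$. The functionals $f(x_2),\partial_1f(x_2),\dots,\partial_\tau f(x_2)$ are linearly independent on $\mathcal F_L$. Since $\tau+1+(n-2)\le p$, we can successively add evaluations at interior points $x_3,\dots,x_n$ and keep independence. Independence then holds on a nonempty open set of tuples $(x_2,\dots,x_n)$.

For such a tuple, let $g=(g_1,\dots,g_{p-n+1})$ be a basis, with orthonormal coefficient vectors, of the polynomials vanishing at $x_2,\dots,x_n$. Then

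$$\Theta\ge\big((MM^\top)^{-1}\big)_{11}=\|g(x_1)\|^{-2}.$$

If $\tau=d$, use $\|g(x)\|\le C\|x-x_2\|$. If $\tau=p-n+1$, the independence above makes $g$ a submersion at its zero $x_2$. In both cases $\|g\|^{-\tau}$ is not integrable near $x_2$. Hence $\mathbb E\Theta^{\tau/2}=\infty$, and all higher moments diverge too.

*Reduction to an inequality between exponents.* Fix $q<\tau$. We show that $\Theta^{q/2}$ is locally integrable on $\mathbb R^N$. Let $\Delta_j$ be the sum of the squared $j\times j$ minors of $M$. By Cauchy–Binet, $\Theta=\Delta_{n-1}/\Delta_n$.

We use resolution of singularities in the following form [Hironaka, 1964; Watanabe, 2009, Theorem 2.3]. Let $F$ be a nonzero real polynomial on $\mathbb R^N$. Every point has an open neighborhood $\mathcal U$ and a proper analytic map $\Psi$ from an $N$-dimensional real analytic manifold to $\mathcal U$, with two properties:

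- $\Psi$ is an isomorphism over $\{F\ne0\}$.
- Around each point of the manifold there are centered coordinates $y$ in which $F\circ\Psi$ and $\det\Psi'$ are monomials times nonvanishing analytic functions.

Apply this to $F=\Delta_{n-1}\Delta_n$. Convergent power series have unique factorization, so each of the two factors also becomes a monomial times a unit. Thus, locally,

$$\Theta\circ\Psi\asymp\prod_l|y_l|^{-2\lambda_l},\qquad|\det\Psi'|\asymp\prod_l|y_l|^{\kappa_l}.$$

By properness and change of variables, it suffices to show $q\lambda_l<\kappa_l+1$ for every $l$ in every chart. We will show that $\lambda_l$ is a nonnegative integer and that

$$\kappa_l+1\ge\tau\lambda_l. \tag{2}$$

Take $l=1$, and write $t=y_1$, $\lambda=\lambda_1$, and $\kappa=\kappa_1$.

*An approximate linear relation.* Let $\mathcal O$ be the ring of quotients of convergent real power series in $y$ whose denominators are not divisible by $t$. Every nonzero element is a power of $t$ times a unit, and we call that power its order. The residue field $\mathbb K=\mathcal O/t\mathcal O$ consists of quotients of real analytic germs in $y_2,\dots,y_N$. In particular, a sum of nonzero squares in $\mathbb K$ is nonzero.

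Through $\Psi$, regard each $x_i$ as an element of $\mathcal O^d$. The order of $\Delta_j$ is twice the least order of a $j\times j$ minor. Hence the last diagonal entry in the Smith normal form of $M$ over $\mathcal O$ is $t^\lambda$. The last row of the invertible left factor gives $a\in\mathcal O^n$ such that

$$\sum_{i=1}^na_ig(x_i)\in t^\lambda\mathcal O\qquad\text{for every }g\in\mathcal O[z]\text{ of degree at most }L. \tag{3}$$

Some entry of $a$ is a unit, and we relabel the inputs so that it is $a_1$. For $j\in\{L-1,L\}$, define the modules

$$J_j=\{g\in\mathcal O[z]:\deg g\le j,\ a_ig(x_i)\in t^\lambda\mathcal O\text{ for every }i\},$$

$$J'=\{g\in J_L:\partial_kg\in J_{L-1}\text{ for every }k\}.$$

*Differentiating the relation.* Put $\delta_1=t\,\partial/\partial y_1$ and $\delta_l=\partial/\partial y_l$ for $l\ge2$. Each satisfies $\delta_lh\in h\mathcal O$ for all $h\in\mathcal O$. Let $G$ be the $N\times N$ matrix whose $l$th row is $\delta_l(x_1,\dots,x_n)$. Its determinant has order $\kappa+1$.

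Take $g\in J_L$ and apply $\delta_l$ to Eq. (3). Writing $\delta_lg$ for the polynomial with differentiated coefficients, we obtain

$$\sum_i(\delta_la_i)g(x_i)+\sum_ia_i(\delta_lg)(x_i)+\sum_ia_i\nabla g(x_i)^\top\delta_lx_i\in t^\lambda\mathcal O.$$

The first sum lies in $t^\lambda\mathcal O$ because $\delta_la_i\in a_i\mathcal O$ and $g\in J_L$. The second does by Eq. (3). Therefore the linear map

$$J_L\to(\mathcal O/t^\lambda\mathcal O)^N,\qquad g\mapsto(a_i\nabla g(x_i))_{i=1}^n,$$

takes values in the kernel of $G$ modulo $t^\lambda$. By the Smith normal form of $G$, that kernel has length at most $\kappa+1$ as an $\mathcal O$-module. The displayed map has kernel $J'$. Thus

$$\operatorname{length}(J_L/J')\le\kappa+1. \tag{4}$$

*Counting the constraints.* For $J\in\{J_{L-1},J_L,J'\}$ and $0\le j<\lambda$, let $J^{(j)}=\{\bar g:g\in\mathcal O[z],\ t^jg\in J\}$, where the bar denotes reduction modulo $t$. Both $J_L$ and $J'$ contain $t^\lambda$ times every polynomial of degree at most $L$. Filtering by powers of $t$ therefore gives

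$$\operatorname{length}(J_L/J')=\sum_{j=0}^{\lambda-1}\big(\dim_{\mathbb K}J_L^{(j)}-\dim_{\mathbb K}J'^{(j)}\big). \tag{5}$$

Apply Lemma 2.3 with $I=J_{L-1}^{(j)}$, $I'=J'^{(j)}$, and $I^+=J_L^{(j)}$. The required inclusions follow from the definitions. Since $a_1$ is a unit and $j<\lambda$, every element of $I^+$ vanishes at $\bar x_1$. Hence $I^+$ contains no nonzero constant.

The polynomials of degree at most $L$ vanishing at $x_2,\dots,x_n$ form the kernel of a linear map $\mathcal O^p\to\mathcal O^{n-1}$. This kernel is a direct summand of rank at least $p-n+1$, and it lies in $J_L$ by Eq. (3). Hence $\dim I^+\ge p-n+1$. Each term of Eq. (5) is therefore at least $\tau$, and Eq. (4) gives Eq. (2).

*The conditional bound.* Translations by bounded vectors act on $\mathcal F_L$ with bounded norm and bounded inverse. Thus, for $x,x'\in Q$, translating all inputs by $x'-x$ changes $\Theta$ by a bounded factor. Averaging over $x'$ gives

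$$\mathbb E[\Theta^{q/2}\mid X_1=x]\le C\int_{[-3,3]^N}\Theta^{q/2}<\infty.\qquad\square$$

## 3 An unclipped minimum-norm interpolator

Can the expected risk also be small? Theorem 2.1 gives no control of how the expectation depends on $n$ and $L$, so we need a separate argument. From now on, $c$ and $C$ denote positive constants depending only on $d$ and on any fixed moment exponents.

### 3.1 Isolating one point from a random sample

How large must a polynomial be if it changes one fitted value and preserves the others? For $x_0\in Q$ and finite $S\subset Q$, define the *isolation cost*

$$\Lambda_L(x_0,S)=\min\Big\{\sup_Q|P|:\deg P\le L,\ P(x_0)=1,\ P|_S=0\Big\},$$

with value $\infty$ if there is no such polynomial. Here $L$ need not be an integer.

**Theorem 3.1** (Uniform moments of the isolation cost). *For $0<q<d$, there are $\rho_0,C>0$ such that the following holds whenever $n\ge 1$ and $\rho:=n/L^d\le\rho_0$. For every $x_0\in Q$, the variable $\Lambda=\Lambda_L(x_0,\{X_1,\dots,X_n\})$ satisfies*

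$$\mathbb E\big[\Lambda^q\,\mathbb I\{\Lambda>2\}\big]\le C\rho.$$

Counting dimensions shows that degree of order $n^{1/d}$ is needed merely for $\Lambda$ to be finite. At that same order, its moments are already bounded independently of $n$. The range of $q$ is also sharp, since $\Lambda\ge c_L/\|X_1-x_0\|$ for some $c_L>0$. Appendix A gives the proof.

### 3.2 Approximation, estimation, and expected interpolation cost

Which norm turns this estimate into a risk bound? We use the product form of the features of Szepesvári [2026].

Let $\psi_\alpha$ be the products of Legendre polynomials that are orthonormal under $\mu$. Let $\chi_\alpha$ be the products of Chebyshev polynomials that are orthonormal under the product arcsine law $\nu$. Note that $\mu\le(\pi/2)^d\nu$. Fix a signal degree $0\le K<L$ and put

$$u=(\psi_\alpha)_{|\alpha|\le K},\qquad v=(\chi_\alpha)_{K<|\alpha|\le L},\qquad m=\tbinom{K+d}{d},\qquad D=p-m.$$

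Let $U$ and $V$ have rows $u(X_i)^\top$ and $v(X_i)^\top$. The estimator is $\widehat f=\widehat\beta^\top u+\widehat b^\top v$, where

$$(\widehat\beta,\widehat b)=\arg\min\big\{\|\beta\|^2+D\|b\|^2:U\beta+Vb=\mathbf Y\big\}. \tag{6}$$

This is minimum-norm interpolation with features $(u,D^{-1/2}v)$. Write $A_K=\min_{g\in\mathcal F_K}\|g-f^\star\|_2^2$.

**Theorem 3.2** (Expected risk without clipping). *Let $d\ge3$ and assume Eq. (1). There are $C_0,C$, depending only on $d$, such that if $n\ge2$, $D\ge C_0n$, and $C_0m^2\log n\le n$, then*

$$\mathbb E\|\widehat f-f^\star\|_2^2\le C\left(A_K+\frac{\sigma^2m}{n}+\frac{\sigma^2n}{D}+\Big(\frac1{n^2}+\frac1D\Big)\|f^\star\|_2^2\right). \tag{7}$$

The expectation covers all samples, and neither the target nor the responses need be bounded. The first two terms are the usual approximation and estimation errors. The third is the cost of fitting noise, whose order is optimal by Proposition 1.1.

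Put $H=D^{-1}VV^\top$. We cannot rely on $H$ being well conditioned, because the expected number of input pairs closer than $1/L$ is of order $n^2/D$. We instead bound $H^{-1}$ by a random diagonal matrix. Appendix B constructs nonnegative variables $\xi_i$ and an event $\mathcal G$, all determined by the inputs, such that $H$ is almost surely invertible and

$$H^{-1}\preceq C\operatorname{diag}\big((1+\xi_i)^{4/5}\big),\qquad\mathbb E[\xi_i\mid X_i]\le Cn/D, \tag{8}$$

$$\Sigma:=U^\top H^{-1}U\succeq cnI_m\ \text{ on }\mathcal G,\qquad\mathbb P(\mathcal G^c\mid X_i)\le n^{-10}. \tag{9}$$

*Proof of Theorem 3.2.* Let $\beta_\star^\top u$ be the projection of $f^\star$ onto $\mathcal F_K$, so that $\|\beta_\star\|\le\|f^\star\|_2$. Put $r=f^\star-\beta_\star^\top u$, $r_X=(r(X_i))_i$, and $z=r_X+\boldsymbol\varepsilon$. Then

$$\|\widehat f-f^\star\|_2^2\le3\|\widehat\beta-\beta_\star\|^2+3(\pi/2)^d\|\widehat b\|^2+3A_K. \tag{10}$$

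Comparing the minimizer with the feasible pair $(\beta_\star,V^\top(VV^\top)^{-1}z)$ gives

$$\|\widehat\beta\|^2+D\|\widehat b\|^2\le\|f^\star\|_2^2+z^\top H^{-1}z. \tag{11}$$

For any input event $\mathcal E$, Eq. (8) and Hölder's inequality conditional on $X_i$ give

$$\mathbb E\big[\mathbb I\{\mathcal E\}z^\top H^{-1}z\big]\le C\sum_i\mathbb E\big[\mathbb P(\mathcal E\mid X_i)^{1/5}(r(X_i)^2+\sigma^2)\big]. \tag{12}$$

The same calculation gives $\mathbb E[r_X^\top H^{-1}r_X]\le CnA_K$.

*The second block.* Take $\mathcal E$ to be the whole space. Eqs. (11) and (12) yield

$$\mathbb E\|\widehat b\|^2\le\|f^\star\|_2^2/D+C(n/D)(A_K+\sigma^2).$$

*The first block outside $\mathcal G$.* By Eq. (11), $\|\widehat\beta-\beta_\star\|^2\le4\|f^\star\|_2^2+2z^\top H^{-1}z$. Hence

$$\mathbb E\big[\mathbb I\{\mathcal G^c\}\|\widehat\beta-\beta_\star\|^2\big]\le4n^{-10}\|f^\star\|_2^2+C(A_K+\sigma^2)/n.$$

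*The first block on $\mathcal G$.* Eliminating $b$ shows that $\widehat\beta$ minimizes $\|\beta\|^2+(\mathbf Y-U\beta)^\top H^{-1}(\mathbf Y-U\beta)$. Thus

$$\widehat\beta-\beta_\star=-(I_m+\Sigma)^{-1}\beta_\star+Tz,\qquad T=(I_m+\Sigma)^{-1}U^\top H^{-1}.$$

On $\mathcal G$, the first term has squared norm at most $C\|f^\star\|_2^2/n^2$. Write

$$T^\top T=H^{-1/2}\Omega H^{-1/2},\qquad\Omega=H^{-1/2}U(I_m+\Sigma)^{-2}U^\top H^{-1/2}.$$

The nonzero eigenvalues of $\Omega$ are those of $(I_m+\Sigma)^{-2}\Sigma$. On $\mathcal G$ we therefore have $\|\Omega\|\le C/n$ and $\operatorname{tr}\Omega\le Cm/n$. By Eq. (8),

$$\operatorname{tr}(T^\top T)=\operatorname{tr}(\Omega H^{-1})\le C\sum_i\Omega_{ii}(1+\xi_i)\le\frac Cn\Big(m+\sum_i\xi_i\Big).$$

Given the inputs, the noise variables are independent and centered. Consequently,

$$\mathbb E\big[\mathbb I\{\mathcal G\}\|Tz\|^2\big]\le\frac Cn\,\mathbb E[r_X^\top H^{-1}r_X]+\frac{C\sigma^2}{n}\Big(m+\sum_i\mathbb E\xi_i\Big)\le C\Big(A_K+\frac{\sigma^2m}n+\frac{\sigma^2n}D\Big).$$

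Substituting these estimates into Eq. (10) proves Eq. (7). □

### 3.3 Consistency and rates in expectation

How many coefficients are needed? The upper and lower bounds agree, both for consistency and for the classical rate. All degree sequences below are deterministic.

**Corollary 3.3** (The required model size). *Let $d\ge3$, let the law $P$ satisfy Eq. (1), and let $B$ use Eq. (6) with $p_n\ge n$ coefficients.*

*(a) If $K_n\to\infty$ and $m_n^2\log n=o(n)$, then $P\in\mathcal A_{\mathrm E}(B)$ if and only if $p_n/n\to\infty$.*

*(b) Suppose $A_K=O(K^{-2s})$ for some $s>d/2$. If $K_n=\lfloor n^{1/(2s+d)}\rfloor$ and $p_n\ge n^{1+2s/(2s+d)}$, then*

$$\mathbb E\|\widehat f_n-f^\star\|_2^2=O\big(n^{-2s/(2s+d)}\big).$$

*If $p_n=o(n^{1+2s/(2s+d)})$, no interpolating estimator in $\mathcal F_{L_n}$ attains this rate.*

*Proof.* Both negative statements follow from Proposition 1.1. For the positive statements, $D_n\sim p_n$ and the conditions of Theorem 3.2 hold eventually. In (b), this uses $m_n^2\asymp n^{2d/(2s+d)}$ and $s>d/2$. In (a), density of polynomials gives $A_{K_n}\to0$, so every term of Eq. (7) vanishes. In (b), every term is $O(n^{-2s/(2s+d)})$. □

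The exponent in (b) is the minimax exponent for $s$-smooth regression [Stone, 1982].

## 4 What is and is not established

How complete is the answer? For finiteness it is exact. The close-pair obstruction and the obstruction already present for Gaussian features account for every infinite moment of $\Theta$.[2] For $d\ge3$, the expected cost of fitting noise also has the Gaussian order $n/p$, even though the $p$ features are functions of only $d$ variables.

The quantitative result needs $p/n$ to exceed a constant that we have not optimized. We do not determine whether the expected risk stays bounded when $p/n$ tends to a limit just above one. The restriction $s>d/2$ comes from estimating the Legendre block and plays no role in the cost of interpolation.

## 5 Take-home messages

What should one check before averaging the risk of a polynomial interpolator?

- With one or two input variables, no choice of degree or norm gives finite expected risk.
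- With three or more variables, two spare coefficients are necessary and sufficient for finite expected risk.
- In those dimensions, a weighted minimum-norm rule is benign in expectation exactly when $p/n\to\infty$. It can attain the minimax rate without clipping.

## Endnotes

1. *Singular samples.* When $L<n-1$, some samples of distinct inputs admit no interpolant in $\mathcal F_L$. They form a null set. To obtain a procedure that interpolates every nonconflicting observation in every sample, use point corrections on that set. No expectation changes.

2. *Other input laws.* The equivalence in Theorem 2.1 holds for every compactly supported bounded density that is bounded away from zero on some ball. The proof establishes local integrability everywhere, and its divergence argument can be placed in that ball.

## Bibliographical notes

Which parts of the argument come from earlier work?

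The question comes from Appendix 9.C of Szepesvári [2026]. Those notes supply the set $\mathcal A_{\mathrm E}$, the close-pair obstruction, the two-block features, and the elimination of the second block. Their univariate rate holds in probability, with $D=n^3$, and in expectation after clipping. McRae et al. [2022] prove guarantees in probability for general structured features. Their general bound on the residual Gram matrix calls for order $n^2$ features. Theorem 3.2 needs neither a well-conditioned Gram matrix nor an excluded event. Wein and Wojtowytsch [2026] study the large-degree behavior of univariate minimum-norm interpolants. The first inequality in Proposition 1.1 is the ideal-interpolator argument of Muthukumar et al. [2020].

For standard Gaussian features, $\mathbb E\Theta=n/(p-n-1)$ when $p\ge n+2$. Belkin et al. [2020] use this inverse-Wishart identity to describe double descent. Zhu and Lu [2026] obtain the tail exponent $(|p-n|+1)/2$ for matrices with i.i.d. entries whose density is bounded, and bounded below near zero. Mourtada [2022] controls negative moments under small-ball conditions when observations outnumber features. These results do not cover polynomial features with $p\ge n$.

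Tucci and Whiting [2014] prove nonexistence of inverse moments for square univariate random Vandermonde matrices. Friedland and Yomdin [2026] give deterministic multivariate bounds for $L\ge n-1$. Kunis and Nagel [2020] and Li [2024] bound multivariate Fourier matrices under geometric assumptions on the nodes. We know of no earlier version of Theorems 2.1, 3.1, or 3.2.

Deciding integrability by resolution of singularities goes back at least to Atiyah [1970]. Logarithmic derivations and leading-monomial counts are standard algebraic tools. Multiplying localized interpolating functions is an established technique in the literature on clustered nodes, including the two papers just cited. The coloring in Appendix A is a form of packing coloring, and its tree count is a standard percolation argument. The cell inequality in Appendix B is of Plancherel–Pólya type.

## Glossary

**Benign in expectation.** The procedure interpolates, and its excess risk, averaged over training samples, tends to zero.

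**Isolation cost.** The least supremum norm of a polynomial of bounded degree that equals one at a given point and vanishes on a given set.

**Spare coefficients.** The difference $p-n$ between model dimension and sample size.

## A Why the isolation cost has bounded moments

How can degree $O(n^{1/d})$ handle every cluster in the sample? We split most points into separated classes, which are cheap to annihilate. The remaining set has $k$ points with probability at most $(C\rho)^k$. We then show that the worst $k$-point subset has cost with moments at most $C^k$.

Put $Z_i=(X_i-x_0)/2$ and $S=\{Z_1,\dots,Z_n\}$. These points are uniform on a cube $Q_0$ of side one containing the origin. Almost surely they are distinct and nonzero. In this appendix, $|z|$ is the maximum norm, and $\Lambda(S;L)$ is the cost of isolating $0$ from $S$ on $Q_0$. Multiplying polynomials gives

$$\Lambda(S\cup S';L+L')\le\Lambda(S;L)\,\Lambda(S';L'). \tag{13}$$

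For odd $w$, the function $s_w(z)=\sin(w\arcsin z)$ is an odd polynomial of degree $w$. It satisfies

$$|s_w(z)|\le\min\{1,w|z|\}\quad(|z|\le1),\qquad s_w'(z)\ge w/2\quad\big(|z|\le\tfrac1{2w}\big). \tag{14}$$

Finally, for $w>0$ and $0<q<d$, independence and local integrability of $|z|^{-q}$ give

$$\Pi(w):=\prod_{i=1}^n\max\{1,(w|Z_i|)^{-1}\},\qquad\mathbb E\,\Pi(w)^q\le(1+Cw^{-d})^n. \tag{15}$$

### A.1 Removing separated classes

Call a set $r$-separated if its pairwise distances exceed $r$.

**Lemma A.1** (Separated sets). *Let $0<r\le1$ and $0<\eta\le1/2$. If $B\subset Q_0\setminus\{0\}$ and $B\cup\{0\}$ is $r$-separated, then $\Lambda(B;C/(r\eta))\le(1-\eta)^{-1}$.*

*Proof.* The polynomial $h(z)=\prod_{j=1}^d(s_w(z_j)/(wz_j))^{d+1}$ has degree at most $Cw$. On $[-1,1]^d$ it satisfies $h(0)=1$ and $|h(z)|\le\min\{1,(w|z|)^{-d-1}\}$.

At most $Cj^{d-1}$ points of a separated set lie at distance in $(jr,(j+1)r]$ from a given one. Thus the matrix $(h(y-y'))_{y,y'\in B\cup\{0\}}$ has absolute off-diagonal column sums at most $C(wr)^{-d-1}$. Choose an odd $w$ of order $1/(r\eta)$ that makes this at most $\eta$.

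The inverse matrix then has $\ell^1$ operator norm at most $(1-\eta)^{-1}$. Hence some $\sum_yc_yh(\cdot-y)$ with $\sum_y|c_y|\le(1-\eta)^{-1}$ takes the required values. □

Set $r_a=C_1a^4/L$ for $a\ge1$. Successively let $S_a$ be a maximal $r_a$-separated subset of the points not yet selected, chosen greedily in index order. Say that its points have *color* $a$. Define the exceptional set

$$E=\bigcup_a\{y\in S_a:|y|\le r_a\}.$$

**Lemma A.2** (The exceptional set is small). *For a suitable $C_1=C_1(d)$ and all sufficiently small $\rho$,*

$$\Lambda(S\setminus E;L/2)\le2,\qquad\mathbb P(\#E\ge k)\le(C\rho)^k\quad(k\ge1).$$

*Proof.* If $r_a\ge1$, then $S_a\subset E$. Otherwise, apply Lemma A.1 to $S_a\setminus E$ with $\eta_a=1/(4a^2)$. The degrees sum to at most $\sum_aCL/(C_1a^2)$, which is at most $L/2$ for large $C_1$. The costs multiply to at most $(1-\pi^2/24)^{-1}<2$. This proves the first claim.

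By maximality, a point of color $b$ has, for every $a<b$, a point of color $a$ within distance $r_a$. Choose one for each $a$, and call these its *blockers*. Let $W$ be the smallest set that contains $E$ and the blockers of each of its own points. Write $j=\#W$.

Let $\mathsf G_a$ be the graph on $W\cup\{0\}$ joining points at distance at most $r_a$. We claim that each component not containing $0$ has at least $a+1$ points. Take a point $y$ of largest color $b$ in such a component, and suppose $b\le a$. If $y\in E$, it is adjacent to $0$. Otherwise it blocks a point of $W$ of larger color, and is adjacent to that point. Both are impossible. Hence $b>a$, and the component contains $y$ and its blockers of colors $1,\dots,a$.

Build a spanning tree by successively extending spanning forests of $\mathsf G_1,\mathsf G_2,\dots$. Label each edge $e$ by the stage $a(e)$ at which it is added. By the claim, at most $j/(a+1)$ edges have label greater than $a$. Therefore

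$$\sum_e\log a(e)\le\sum_{a\ge1}\frac j{a+1}\log\Big(1+\frac1a\Big)\le j. \tag{16}$$

By Cayley's formula, there are $\binom nj(j+1)^{j-1}\le(Cn)^j$ choices of sample indices and tree. For a given tree and labels, integrating from the leaves bounds the probability of the edge constraints by

$$\prod_e(2r_{a(e)})^d=(2C_1/L)^{dj}\prod_ea(e)^{4d}.$$

Under Eq. (16), $\prod_ea(e)^{4d}\le\exp((4d+2)j)\prod_ea(e)^{-2}$. Summing over labels gives $\mathbb P(\#W=j)\le(C\rho)^j$. Since $E\subset W$, summing over $j\ge k$ finishes the proof. □

### A.2 Annihilating an arbitrary subset

What can be done with points that are not separated? The next lemma spends additional degree to reduce the dependence on their determinant to a small power.

For finite $B\subset[-1,1]^d$, put

$$\varkappa(y,y')=\frac{1+y^\top y'}{1+d},\qquad G_b(B)=\det\big(\varkappa(y,y')^b\big)_{y,y'\in B},$$

with $G_b(\varnothing)=1$. Hadamard's inequality gives $G_b(B)\le1$. Also, $G_b(B)>0$ exactly when the evaluations at $B$ are independent on $\mathcal F_b$.

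**Lemma A.3** (Trading degree for a root of the determinant). *Let $B\subset[-1,1]^d\setminus\{0\}$ have $k$ points, let $b,N\ge1$ be integers, and suppose $G_b(B)>0$. There is a polynomial $P$ of degree at most $b+N$ with $P(0)=1$, $P|_B=0$, and*

$$\sup_{[-1,1]^d}|P|\le(1+d)^k\,G_b(B)^{-1/(2N)}\prod_{y\in B}|y|^{-1}.$$

*Proof.* If $k\le b+N$, multiply one factor $1-z_i/y_i$ for each $y\in B$, choosing $i$ with $|y_i|=|y|$. Each factor is bounded by $2/|y|$.

Suppose $k>b+N$, and let $b<j\le b+N$. Taking the Schur complement at $0$ gives

$$G_j(B\cup\{0\})=(1+d)^{-j}\det\big(\varkappa(y,y')^j-(1+d)^{-j}\big)_{y,y'\in B}.$$

The polynomial $(1+x)^j-1-x(1+x)^{j-1}$ has nonnegative coefficients. By the Schur product theorem, the last matrix therefore dominates, in the positive semidefinite order, the matrix with entries $\varkappa(y,y')^{j-1}\,y^\top y'/(1+d)$.

Oppenheim's inequality states that $\det(R\circ R')\ge\det R\,\prod_iR'_{ii}$ for positive semidefinite $R,R'$, where $\circ$ is the entrywise product [Horn and Johnson, 2013, Section 7.8]. It gives

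$$G_j(B\cup\{0\})\ge(1+d)^{-j-k}\,G_{j-1}(B)\prod_{y\in B}|y|^2.$$

Let $P$ be the minimum-norm interpolant for the kernel $\varkappa^j$ with value one at $0$ and zero on $B$. It has degree at most $j$ and squared kernel norm $G_j(B)/G_j(B\cup\{0\})$. Since $\varkappa(z,z)\le1$ on the cube and $j\le k$,

$$\sup|P|^2\le(1+d)^{2k}\,\frac{G_j(B)}{G_{j-1}(B)}\prod_{y\in B}|y|^{-2}.$$

The $N$ ratios $G_j(B)/G_{j-1}(B)$ multiply to $G_{b+N}(B)/G_b(B)\le1/G_b(B)$. Choose $j$ with the smallest ratio. □

A small negative power of the determinant is integrable. If $j\le\dim\mathcal F_b$, then

$$\int_{[-1,1]^{dj}}G_b(\{y_1,\dots,y_j\})^{-1/(4b)}\,dy\le C^j. \tag{17}$$

To prove this, choose $j$ distinct monomials of degree at most $b$, and let $\mathcal V(y)$ be their evaluation determinant. It is a nonzero polynomial with integer coefficients and degree at most $b$ in each scalar variable. The multinomial expansion of $\varkappa^b$ and Cauchy–Binet give $G_b\ge(1+d)^{-bj}\mathcal V^2$.

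For every complex $\zeta$, we have $\int_{-1}^1|x-\zeta|^{-1/2}dx\le4$. Factoring and applying Hölder's inequality gives $\int_{-1}^1|g|^{-1/(2b)}\le4$ for every monic $g$ of degree at most $b$. Apply this to one variable at a time, each time passing to the leading coefficient. The final coefficient is a nonzero integer. Hence $\int|\mathcal V|^{-1/(2b)}\le4^{dj}$, which proves Eq. (17).

**Lemma A.4** (All subsets of a given size). *Fix $0<q_1<d$, and let $\Gamma_k$ be the maximum of $\Lambda(B;L/2)$ over the $k$-point subsets $B\subset S$. If $\rho$ is sufficiently small, depending only on $d$ and $q_1$, then $\mathbb E\Gamma_k^{q_1}\le C^k$ for $1\le k\le n$.*

*Proof.* Choose $q_2\in(q_1,d)$ and an integer $J\ge1$ with $1/q_2+1/J\le1/q_1$. Put $b=\lceil dk^{1/d}\rceil$, so that $\dim\mathcal F_b\ge k$.

*Rescaling.* Let $w_0=3^{l_*}$ be the largest power of three with $w_0^d\le n/k$. For $0\le l\le l_*$, put $w_l=3^{-l}w_0$. Then $nw_l^{-d}\le3^{d(l+1)}k$. Define

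$$R_{-1}=\varnothing,\qquad R_l=\{|z|\le1/(2w_l)\}\quad(0\le l<l_*),\qquad R_{l_*}=[-1,1]^d.$$

Let $\Phi_l$ apply $s_{w_l}$ to each coordinate. It fixes $0$ and maps $[-1,1]^d$ into itself, and $\Phi_{l_*}$ is the identity. By Eq. (14), on $R_l$ it is injective, has Jacobian at least $(w_l/2)^d$, and satisfies $|\Phi_l(z)|\ge w_l|z|/2$.

*Determinants.* Define

$$\Xi_l=\sum_{B\subset S\cap R_l,\ \#B\le k}G_b(\Phi_l(B))^{-1/(4b)},\qquad\Xi=\prod_{l=0}^{l_*}\Xi_l^{2^{-l-1}}.$$

Change of variables and Eq. (17) give

$$\mathbb E\Xi_l\le\sum_{j=0}^k\frac{(Cnw_l^{-d})^j}{j!}\le3^{dlk}\exp(Ck).$$

In particular, all these determinants are almost surely positive. The weights $2^{-l-1}$ sum to less than one, so Hölder's inequality gives $\mathbb E\Xi\le\prod_l(\mathbb E\Xi_l)^{2^{-l-1}}\le C^k$.

*Construction.* Given a $k$-point subset $B$, put $B_l=B\cap(R_l\setminus R_{l-1})$. Apply Lemma A.3 to $\Phi_l(B_l)$ with $N_l=2^{l+2}Jb$. Compose the resulting polynomial with $\Phi_l$, and multiply over $l$. The product equals one at $0$ and vanishes on $B$. For small $\rho$, its degree is at most

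$$\sum_lw_l(b+N_l)\le CJw_0b\le CJn^{1/d}\le L/2.$$

For $l\ge1$ and $z\in B_l$, we have $|z|>1/(6w_l)$, so $|\Phi_l(z)|\ge1/12$. The factors $|\Phi_0(z)|^{-1}$ for $z\in B_0$ multiply to at most $2^k\Pi(w_0)$. The determinant factor at level $l$ is at most $\Xi_l^{2^{-l-1}/J}$. Thus

$$\Gamma_k\le C^k\,\Pi(w_0)\,\Xi^{1/J}.$$

By Eq. (15), $\mathbb E\Pi(w_0)^{q_2}\le C^k$. Hölder's inequality completes the proof. □

### A.3 Combining the two estimates

*Proof of Theorem 3.1.* Eq. (13) and Lemma A.2 give $\Lambda\le2\Lambda(E;L/2)$. In particular, $\Lambda\le2$ when $E$ is empty.

Choose $q_1\in(q,d)$, and put $\theta=1-q/q_1$ and $k_0=\lceil1/\theta\rceil$. Lemmas A.2 and A.4 give

$$\mathbb E[\Lambda^q\,\mathbb I\{\#E=k\}]\le2^q(\mathbb E\Gamma_k^{q_1})^{q/q_1}\,\mathbb P(\#E=k)^\theta\le(C\rho^\theta)^k.$$

For small $\rho$, the sum over $k\ge k_0$ is at most $C\rho$.

It remains to treat $1\le\#E<k_0$. Since $L^d\ge1/\rho_0$, we may assume $L\ge2k_0$. For $y\in E$, choose $i$ with $|y_i|=|y|$, and let $w$ be the largest power of three not exceeding

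$$\max\big\{1,\ \min\{L/(2k_0),\,1/(2|y|)\}\big\}.$$

By Eq. (14), or by $s_1(z)=z$ when $|y|>1/2$, we have $|s_w(y_i)|\ge c\min\{1,L|y|\}$. The product over $y\in E$ of the factors $1-s_w(z_i)/s_w(y_i)$ has degree at most $L/2$ and isolates $0$ from $E$. Hence $\Lambda\le C\Pi(L)$ in this case. Since $\Pi(L)\ge1$, Eq. (15) gives

$$\mathbb E[\Pi(L)^q\,\mathbb I\{E\ne\varnothing\}]\le\mathbb P(E\ne\varnothing)+\mathbb E\Pi(L)^q-1\le C\rho.\qquad\square$$

## B Why the sample matrices satisfy the two bounds

How does a bound on isolation costs control $H^{-1}$? We localize each isolating polynomial and shift it into the second block.

**Lemma B.1** (Sample matrices). *Under the assumptions of Theorem 3.2, with $C_0$ sufficiently large, Eqs. (8) and (9) hold.*

*Proof.* We have $m\le n\le D/C_0$ and $p/m\le((L+1)/(K+1))^d$. For large $C_0$, it follows that $L\ge16d(K+1)$, that $D\asymp L^d$, and that $n/L^d$ is as small as we need.

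Let $\mathcal H$ be the span of the second block. When $H$ is invertible, orthonormality under $\nu$ gives

$$z^\top H^{-1}z=\min\big\{D\|h\|_{L^2(\nu)}^2:h\in\mathcal H,\ h(X_i)=z_i\text{ for all }i\big\}. \tag{18}$$

*Lagrange functions in the second block.* Let $P_i$ attain $\Lambda_i=\Lambda_{L/16}(X_i,\{X_j:j\ne i\})$. Since $11/4<d$, Theorem 3.1 gives

$$\mathbb E\big[\Lambda_i^{11/4}\,\mathbb I\{\Lambda_i>2\}\mid X_i\big]\le Cn/D. \tag{19}$$

Put $N=\lfloor L/(16d)\rfloor$ and let $F(\theta)=\big(\sin(N\theta/2)/(N\sin(\theta/2))\big)^2$ be the Fejér kernel normalized by $F(0)=1$. It takes values in $[0,1]$ and has mean $1/N$. Writing $x_j=\cos\theta_j$ and $y_j=\cos\vartheta_j$, define

$$\mathcal K(x,y)=\prod_{j=1}^d\big(F(\theta_j-\vartheta_j)+F(\theta_j+\vartheta_j)\big).$$

This function is symmetric and is a polynomial in $x$ of degree at most $L/16$. Moreover,

$$0\le\mathcal K\le2^d,\qquad\mathcal K(y,y)\ge1,\qquad\int\mathcal K(x,y)\,\nu(dx)=(2/N)^d\le C/D.$$

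Let $T_j$ denote the Chebyshev polynomials, and put $j_0=\lceil L/3\rceil$. Since $T_{2j_0}=2T_{j_0}^2-1$, some $j_i\in\{j_0,2j_0\}$ satisfies $|T_{j_i}(X_{i,1})|\ge1/2$, where $X_{i,1}$ is the first coordinate of $X_i$. Set

$$\ell_i(x)=P_i(x)\,\frac{\mathcal K(x,X_i)}{\mathcal K(X_i,X_i)}\,\frac{T_{j_i}(x_1)}{T_{j_i}(X_{i,1})}.$$

The first two factors have combined degree at most $L/8$. By $2T_jT_a=T_{j+a}+T_{j-a}$, the Chebyshev expansion of $\ell_i$ involves only total degrees between $L/3-L/8>K$ and $2j_0+L/8\le L$. Thus $\ell_i\in\mathcal H$. Since $\ell_i(X_j)=\mathbb I\{i=j\}$, the matrix $H$ is almost surely invertible.

*The diagonal bound.* Put

$$g_{ij}=D\int\mathcal K(x,X_i)\mathcal K(x,X_j)\,\nu(dx),\qquad R_i=\sum_{j\ne i}g_{ij}.$$

Then $0\le g_{ij}\le C$. For $j\ne i$, the domination $\mu\le(\pi/2)^d\nu$ gives $\mathbb E[g_{ij}\mid X_i]\le C/D$. Conditional independence gives $\mathbb E[\exp(R_i)\mid X_i]\le(1+C/D)^n$. Since $R^{14}\le14!\,(\exp(R)-1)$, we obtain $\mathbb E[R_i^{14}\mid X_i]\le Cn/D$.

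Use $h=\sum_iz_i\ell_i$ in Eq. (18). Because $|\ell_i|\le2\Lambda_i\mathcal K(\cdot,X_i)$,

$$z^\top H^{-1}z\le4\sum_{i,j}|z_i||z_j|\Lambda_i\Lambda_jg_{ij}\le C\sum_iz_i^2\Lambda_i^2(1+R_i).$$

Define $\xi_i=\Lambda_i^{11/4}\mathbb I\{\Lambda_i>2\}+R_i^{14}$. Young's inequality, with exponents $11/10$ and $11$, gives

$$\big(\Lambda_i^2(1+R_i)\big)^{5/4}\le\Lambda_i^{11/4}+(1+R_i)^{55/4}\le C(1+\xi_i).$$

Together with Eq. (19), this proves Eq. (8).

*The low-degree block.* Divide $[0,\pi]^d$ into $L^d$ equal cubes, and call their images under the coordinatewise cosine *cells*. Each cell has $\mu$-measure at most $(\pi/(2L))^d\le1/n$.

On an interval $I$, every smooth $g$ satisfies $\sup_Ig^2\le(2/|I|)\int_I(g^2+|I|^2g'^2)$. Apply this in each angular variable, sum over the cubes, and bound the mixed derivatives by Parseval's identity. For $h\in\mathcal F_L$, the result is

$$\sum_{\text{cells }\mathcal C}\ \sup_{\mathcal C}h^2\le CD\|h\|_{L^2(\nu)}^2.$$

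By Eq. (18), $\Sigma\succeq c\sum_{j\in\mathcal I}u(X_j)u(X_j)^\top$ whenever the inputs indexed by $\mathcal I$ occupy distinct cells. Let $\mathcal G$ be the event that the sum dominates $(n/8)I_m$ for some such $\mathcal I$.

Fix $i$. Extend $(X_j)_{j\ne i}$ to an infinite i.i.d. sequence independent of $X_i$, and keep an initial segment of independent $\operatorname{Poisson}(n/2)$ length. This segment lies within the original $n-1$ inputs except with probability $\exp(-cn)$. Its restrictions to different cells are independent. A cell $\mathcal C$ is occupied with probability $1-\exp(-n\mu(\mathcal C)/2)\ge n\mu(\mathcal C)/4$.

Select one point uniformly from each occupied cell, and assign the cell the matrix $uu^\top$ at that point. Assign zero to empty cells. These matrices are independent and positive semidefinite, and their expected sum dominates $(n/4)I_m$. Their norms are at most

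$$\sup_Q\|u\|^2\le\sum_{|\alpha|\le K}\prod_j(2\alpha_j+1)\le(K+1)^{2d}\le Cm^2.$$

For independent positive semidefinite $m\times m$ matrices of norm at most $R$ whose expected sum dominates $aI_m$, the sum dominates $(a/2)I_m$ except with probability $m\exp(-a/(8R))$ [Tropp, 2012]. Therefore

$$\mathbb P(\mathcal G^c\mid X_i)\le\exp(-cn)+m\exp(-cn/m^2)\le n^{-10}$$

for large $C_0$. This proves Eq. (9). □
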